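\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bX}{\mathbf X}
\newcommand{\bn}{\mathbf n}
\newcommand{\bu}{\mathbf u}
\newcommand{\bs}{\mathbf s}
\newcommand{\bi}{\mathbf i}
\newcommand{\bk}{\mathbf k}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Ratios for Multivariate Bonferroni-type Inequalities of Given Total Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least factor $R_w$ within which $P(S\ge u,T\ge v)$, or its $d$-variate analogue, can always be bounded from the binomial moments of total order at most $w$. For two sets of $m$ and $n$ events and $u=v=1$, we prove that $R_w\sim(4mn/w^2)\tan^2(\pi/2w)$ when $2\le w=o(\sqrt{\min(m,n)})$. For $w\ge3$, no product of univariate bounds of the same total order attains this. For $d$ sets of $n$ events, with all thresholds $1$, the gain over products is $(e^2/4+o(1))^d$ when $d\to\infty$, $w/d\to\infty$ and $w=o(d\sqrt n)$. In the same setting, for any $d$, we have $\log(R_w-1)\sim-w^2/(2dn)$ when $w/(d\sqrt n)\to\infty$ and $w=o(dn)$. The main step is a reduction, for any dimension and thresholds, to an extremal problem for polynomials in one variable.

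\medskip
\noindent\emph{Keywords:} multivariate binomial moments, Bonferroni-type inequalities, approximate inclusion-exclusion, incomplete polynomials
\end{abstract}

\section{Introduction}

Ding and Seneta (2015) obtain bivariate versions of the inequalities of Fr\'echet and Gumbel for a pair $(S,T)$ on $\{0,\dots,m\}\times\{0,\dots,n\}$. These two inequalities can be written together as
\begin{equation}\label{FG}
\frac{kl}{mn}\,\Lambda\le P(S\ge1,T\ge1)\le\Lambda,
\end{equation}
where $\Lambda$ is a linear combination of the moments $S_{i,j}=E\binom Si\binom Tj$ in the rectangle $i\le k$, $j\le l$. Before expectation is taken, $\Lambda$ is the product of a function of $S$ and a function of $T$. Meyer (1969) and M\'adi-Nagy and Pr\'ekopa (2015) work instead with the triangle $i+j\le w$, which is what is available when at most $w$ events can be intersected at a time. Ding and Seneta remark in their \S3.5 on the difficulty of comparing the two kinds of bound.

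The present paper asks how much is lost by the product structure when the total order $w$ is given. We measure a pair of bounds by its ratio, which in (\ref{FG}) is $mn/(kl)$.

Let $\bX=(X_1,\dots,X_d)$ take values in the grid $\prod_\nu\{0,\dots,n_\nu\}$. In the ``events'' setting, $X_\nu$ counts the events which occur in the $\nu$-th of $d$ sets. Inequalities between vectors are read coordinatewise, and we write
\[
|\bi|=\sum_\nu i_\nu,\qquad \binom{\bs}{\bi}=\prod_\nu\binom{s_\nu}{i_\nu},\qquad
S_{\bi}=E\binom{\bX}{\bi},\qquad P_{(\bu)}=P(\bX\ge\bu),
\]
where $\mathbf 1\le\bu\le\bn$. For a finite set $D$ of indices containing $\mathbf 0$ and $\bu$, let $R(D)$ be the least $R$ for which some linear combination $\Lambda$ of the $S_{\bi}$, $\bi\in D$, satisfies
\begin{equation}\label{def}
\Lambda/R\le P_{(\bu)}\le\Lambda\quad\text{for every distribution of }\bX .
\end{equation}
For $D=\{|\bi|\le w\}$ we write $R_w=R_w(\bu;\bn)$.

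For $d=1$, $u=1$, this is the problem of Linial and Nisan (1990), who showed that $R_w$ has order $n/w^2$ when $w=O(\sqrt n)$. Estimates which apply to higher thresholds and to several sets arise in the direct product theorems of Aaronson (2005) and of Klauck, \v Spalek and de Wolf (2007). These leave undetermined a factor exponential in $|\bu|$, and the loss we ask about lies within that factor.

In Section 2 we show that products are exactly optimal for rectangles. Section 3 shows that they are not optimal for triangles, and gives the sharp asymptotic constant in every dimension. Section 4 treats large $w$, where $R_w$ is near $1$. The facts we need about polynomials in one variable are proved in Section 5 and the Appendix.

\section{Basic Properties of the Optimal Ratio}

\subsection{Duality}

Let $f$ be the indicator of $\{\bs\ge\bu\}$. Considering point masses, we see that (\ref{def}) is equivalent to $\Lambda=Ep(\bX)$, where
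\begin{equation}\label{point}
p(\bs)=\sum_{\bi\in D,\ \bi\le\bn}c_{\bi}\binom{\bs}{\bi},\qquad f\le p\le Rf\ \text{ on the grid}.
\end{equation}
The coefficient $c_{\bi}$ is the mixed difference of $p$ of order $\bi$ at $\mathbf 0$, which involves only points $\bs\le\bi$. Hence (\ref{point}) implies
\begin{equation}\label{coef}
c_{\bi}=0\ \text{ unless }\bi\ge\bu,\qquad c_{\bu}=p(\bu)\ge1 .
\end{equation}
For $D=\{|\bi|\le w\}$, every polynomial of total degree at most $w$ has the form required in (\ref{point}) on the grid.

\begin{theorem}\label{dual}
There are two distributions with the same moments $S_{\bi}$, $\bi\in D$, whose tail probabilities satisfy $P_{(\bu)}=R(D)P'_{(\bu)}>0$.
\end{theorem}

\begin{proof}
Minimizing $R$ subject to (\ref{point}) is a linear program. It is bounded below by $1$, and $p=\binom{\bs}{\bu}$ is feasible for large $R$. Its dual maximizes $\mu(f)$ over non-negative measures $\mu,\mu'$ on the grid which have the same moments in $D$ and satisfy $\mu'(f)=1$. Since $\mathbf 0\in D$, the two measures of an optimal pair have the same total mass. Divide both by it.
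\end{proof}

This is the argument of Linial and Nisan (1990). It shows that non-linear bounds cannot improve on the ratio $R(D)$. Nor does it help to know the individual intersection probabilities. For, given $\bX$, choose uniformly and independently which $X_\nu$ events of each set occur. Every intersection of type $\bi$ then has probability $S_{\bi}/\binom{\bn}{\bi}$.

\subsection{Rectangles}

\begin{corollary}\label{rect}
If $D=\{\bi\le\bk\}$ with $\bk\ge\bu$, then $R(D)=\prod_\nu R_{k_\nu}(u_\nu;n_\nu)$.
\end{corollary}

\begin{proof}
The product of optimal univariate polynomials satisfies (\ref{point}) with this value of $R$. The products of the univariate pairs of distributions from Theorem \ref{dual} show that no smaller value is possible.
\end{proof}

Thus the best ratio of a product of univariate bounds of total order at most $w$ is
\[
R_w^\times=\min_{\bk\ge\bu,\ |\bk|\le w}\ \prod_\nu R_{k_\nu}(u_\nu;n_\nu).
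\]
It is also the best ratio obtainable by any means from a single rectangle, fixed in advance, inside $\{|\bi|\le w\}$.

\section{Inequalities of Given Total Order}

\subsection{The Reduction to One Variable}

For integers $w\ge U\ge1$, call a real polynomial $r$ \emph{admissible} if
\[
\deg r\le w-U,\qquad 0\le t^Ur(t)\le1\quad(0\le t\le1).
\]
Let $M(U,w)$ be the largest value of $r(0)$ for admissible $r$, and call $r$ \emph{extremal} if it attains this value. With $0^0=1$, put
\[
\kappa=\frac wU,\qquad \beta(\kappa)=\frac{(\kappa+1)^{\kappa+1}}{4(\kappa-1)^{\kappa-1}} .
\]
Since $(\log\beta)'=\log\frac{\kappa+1}{\kappa-1}>2/\kappa$, the quotient $\beta(\kappa)/\kappa^2$ increases strictly, from $1$ at $\kappa=1$ to $e^2/4$ at infinity. The proof of the following theorem is deferred to Section 5 and the Appendix.

\begin{theorem}\label{M}
\begin{enumerate}
\item[(a)] $M(1,w)=w^2$ and $M(2,w)=\frac14w^2\cot^2(\pi/2w)$.
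\item[(b)] $\frac14\beta(\kappa)^U\le M(U,w)\le\beta(\kappa)^U$.
\item[(c)] If $r$ is extremal and $0\le t\le1/(16\kappa^2)$, then $r(t)\ge r(0)e^{-13U\kappa^2t}$.
\item[(d)] For $w>U$, $M(U,w)=\beta(\kappa)^U\bigl\{\frac14+O\bigl(\min(U,w-U)^{-1/3}\bigr)\bigr\}$, with an absolute implied constant.
\end{enumerate}
\end{theorem}

Our main result is the following. We have not tried to optimize its numerical constant.

\begin{theorem}\label{main}
Let $d\ge1$, $\mathbf 1\le\bu\le\bn$ and $w\ge U=|\bu|$. Put $\theta=\kappa^2\sum_\nu u_\nu^2/n_\nu$. Then
\begin{equation}\label{two}
\frac{\binom{\bn}{\bu}}{M(U,w)}\le R_w(\bu;\bn)\le\frac{\binom{\bn}{\bu}}{M(U,w)}\,e^{2120\,\theta}.
\end{equation}
\end{theorem}

\begin{proof}
For the lower bound, let $p$ satisfy (\ref{point}), and let the $X_\nu$ be independent binomial variables with parameters $(n_\nu,t)$. Then
\[
R^{-1}Ep(\bX)=R^{-1}\sum_{\bi}c_{\bi}\binom{\bn}{\bi}t^{|\bi|}
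\]
lies in $[0,1]$. By (\ref{coef}) it equals $t^Ur(t)$, where $r$ is admissible and $r(0)\ge\binom{\bn}{\bu}/R$. This gives the left side of (\ref{two}).

For the upper bound, denote by $x_1,\dots,x_U$ the linear functions
\[
\frac{s_\nu-j}{n_\nu-j},\qquad 1\le\nu\le d,\quad 0\le j<u_\nu,
\]
and let $\eta_i$ be the value of $x_i$ at $\bs=\bu$. At a grid point with $f(\bs)=0$, some $x_i$ vanishes. At a grid point with $f(\bs)=1$, we have $\eta_i\le x_i\le1$ for all $i$. Also
\begin{equation}\label{eta}
\prod_i\eta_i=\binom{\bn}{\bu}^{-1},\qquad \kappa^2\sum_i\eta_i\le\theta .
\end{equation}
The leading term of our polynomial will be $x_1\cdots x_U\,r(\bar x)$, with $r$ extremal and $\bar x$ the arithmetic mean. The other terms keep it from being too small when some $x_i$ exceeds $b=1/(64\kappa^2)$.

For $1\le h\le U$ put $w_h=\lceil\kappa h\rceil$ and $M_h=M(h,w_h)$, and let $r_h$ be extremal for $M_h$. For a set $I\subseteq\{1,\dots,U\}$ of size $h$, define
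\[
Q_I=r_h\Bigl(\frac1h\sum_{i\in I}x_i\Bigr)\prod_{i\in I}x_i .
\]
Put $Q_\emptyset=M_0=1$ and $w_0=0$. By the inequality of the arithmetic and geometric means, $0\le Q_I\le1$ on $[0,1]^U$.

Since $w_h/h\le2\kappa$, Theorem \ref{M}(c) gives $r_h(t)\ge M_he^{-ht/b}$ on $[0,b]$. As $xe^{-x/b}$ increases on $[0,b]$, it follows that
\begin{equation}\label{QI}
Q_I\ge M_h\prod_{i\in I}\eta_ie^{-\eta_i/b}\qquad\text{if }\eta_i\le x_i\le b\text{ for all }i\in I .
\end{equation}
Theorem \ref{M}(b) and the monotonicity of $\beta$ give $M_h\ge\frac14\beta(\kappa)^h\ge\frac14M_U\beta(\kappa)^{h-U}$. Since $\beta(\kappa)<2\kappa^2$,
\begin{equation}\label{Mh}
M_h\ge M_U\,(8\kappa^2)^{h-U},\qquad 0\le h\le U,
\end{equation}
the case $h=U$ being trivial. Note that $M_U=M(U,w)$.

Next let $k=\lfloor\kappa\rfloor\ge\kappa/2$, let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and put
\[
K=\mathcal T_k\Bigl(\frac{1+b}{1-b}\Bigr),\qquad
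g(x)=\frac1{K+1}\Bigl\{K-\mathcal T_k\Bigl(\frac{1+b-2x}{1-b}\Bigr)\Bigr\}.
\]
Then $g(0)=0$ and $0\le g\le1$ on $[0,1]$. Since $K\ge1+2k^2b\ge1+\frac1{128}$, on $[b,1]$ we have $g\ge(K-1)/(K+1)\ge1/257$. Define
\begin{equation}\label{Q}
Q=\sum_IQ_I\prod_{i\notin I}\gamma_i\,g(x_i),\qquad\gamma_i=257\cdot8\kappa^2\eta_i .
\end{equation}
A term with $|I|=h$ has degree at most $w_h+(U-h)k$. This is at most $w$, because $w-(U-h)k$ is an integer not less than $\kappa h$. Every term is divisible by $x_1\cdots x_U$, so $Q=0$ wherever $f=0$.

Where $f=1$, all terms are non-negative, and $Q\le\prod_i(1+\gamma_i)\le e^{2056\theta}$. Keeping only the term $I=\{i:x_i\le b\}$ and using (\ref{eta})--(\ref{Mh}), we also have
\[
Q\ge M_h\prod_{i\in I}\eta_ie^{-\eta_i/b}\prod_{i\notin I}8\kappa^2\eta_i
\ge M(U,w)\binom{\bn}{\bu}^{-1}e^{-64\theta}.
\]
Dividing $Q$ by this last quantity gives (\ref{point}), with $R$ equal to the right side of (\ref{two}).
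\end{proof}

Testing an inequality on independent events is the classical method of polynomials; see Galambos and Simonelli (1996). The polynomial $g$ is that of Linial and Nisan (1990). The point of (\ref{Q}) is that, as $\theta\to0$, nothing is lost by testing only on the diagonal, where all events have the same probability.

\subsection{The Bivariate Case}

Theorem \ref{main} and Theorem \ref{M}(a) give at once:

\begin{corollary}\label{biv}
Fix $u,v\ge1$, and let $u+v\le w=o(\sqrt{\min(m,n)})$. The optimal ratio for $P(S\ge u,T\ge v)$ is asymptotic to $\binom mu\binom nv/M(u+v,w)$. In particular, for $u=v=1$,
\begin{equation}\label{tan}
R_w=\frac{4mn}{w^2}\tan^2\frac{\pi}{2w}\,\Bigl\{1+O\Bigl(\frac{w^2}{\min(m,n)}\Bigr)\Bigr\}.
\end{equation}
\end{corollary}

\subsection{Many Sets of Events}

When $\bu=\mathbf 1$ and all $n_\nu=n$, we have $\kappa=w/d$ and $\theta=w^2/(dn)$. Theorem \ref{main} and Theorem \ref{M}(b),(d) then give:

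\begin{corollary}\label{many}
Let $\bu=\mathbf 1$, $n_1=\dots=n_d=n$, $w\ge d$ and $d\to\infty$. If $w=o(d\sqrt n)$, then $R_w^{1/d}\sim n/\beta(w/d)$. If $w=o(\sqrt{dn})$ and $w-d\to\infty$, then
\[
R_w\sim4n^d\,\frac{(2d)^{2d}(w-d)^{w-d}}{(w+d)^{w+d}} .
\]
\end{corollary}

\subsection{Comparison}

Take $u=v=1$ in the range of Corollary \ref{biv}. The best choice of $k+l\le w$ in (\ref{FG}) gives the ratio $mn/\lfloor w^2/4\rfloor$. Theorem \ref{main} at $d=1$ gives $R_w^\times\sim mn/\lfloor w^2/4\rfloor^2$. The limiting values of $mn$ divided by the ratio are therefore as follows.
\[
\begin{array}{l|ccccc|c}
w&2&3&4&5&6&\text{large}\\ \hline
\text{Fr\'echet and Gumbel}&1&2&4&6&9&w^2/4\\
\text{best product}&1&4&16&36&81&w^4/16\\
\text{optimum}&1&6.75&23.31&59.20&125.35&w^4/\pi^2
\end{array}
\]
Since $w\tan(\pi/2w)<2$ for $w\ge3$, the optimum is strictly better than the best product for all such $w$. The gain tends to $16/\pi^2$ as $w\to\infty$.

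For $w=3$ and $m=n$ there is a simple asymptotically optimal pair:
\begin{equation}\label{three}
\frac{27n^2(n+1)^2}{4(n^2+n+1)^3}\,\Lambda\le P(S\ge1,T\ge1)\le\Lambda,\qquad
\Lambda=S_{1,1}-\frac{n+1}{n^2}(S_{1,2}+S_{2,1}).
\end{equation}
To see this, put $c=2n+2/(n+1)$. The polynomial $st(c-s-t)$ has expectation $(c-2)\Lambda$ at $(S,T)$. On $[1,n]^2$ it is at most $c^3/27$. It is concave in each variable, so its minimum there is its least corner value, $c-2$. The upper bound in (\ref{three}) is the mean of the two upper bounds in (3.7) of M\'adi-Nagy and Pr\'ekopa (2015), as quoted by Ding and Seneta. Thus that mean has the asymptotically least possible ratio, $4n^2/27$.

For $d$ sets of $n$ events and $\bu=\mathbf 1$, the gain grows exponentially. Theorem \ref{main} at $d=1$ gives
\[
(n/\kappa^2)^d\le R_w^\times\le\bigl(n\lfloor\kappa\rfloor^{-2}e^{2120\kappa^2/n}\bigr)^d .
\]
Hence, by Corollary \ref{many},
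\[
\bigl(R_w^\times/R_w\bigr)^{1/d}\to e^2/4=1.847\ldots\qquad\text{if }d\to\infty,\ \kappa\to\infty,\ \kappa=o(\sqrt n).
\]

\section{Inequalities of High Order}

For $0\le x\le1$ put $J(x)=\frac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\}$. This function is increasing and convex. The quotient $J(x)/x^2$ is continuous on $[0,1]$, with minimum $\frac12$ at $0$.

\begin{theorem}\label{high}
Let $\bu=\mathbf 1$, $n_1=\dots=n_d=n$ and $\kappa=w/d$. Suppose that $\kappa/\sqrt n\to\infty$ and $\limsup\kappa/n<1$, while $d\ge1$ varies arbitrarily. Then
\[
\log(R_w-1)\sim-dnJ(\kappa/n),\qquad \log(R_w^\times-1)\ge-(1+o(1))\,nJ(\kappa/n).
\]
In particular $\log(R_w-1)\sim-w^2/(2dn)$ if also $w=o(dn)$.
\end{theorem}

\begin{proof}
Let $\mathcal H_k$ be the set of polynomials $h$ of degree at most $k$ with $h(0)=1$, and put
\[
\epsilon_k=\min_{h\in\mathcal H_k}\ \max_{s=1,\dots,n}|h(s)|,\qquad
\rho_k^2=\prod_{j=1}^k\frac{n-j+1}{n+j},\qquad \ell=\lceil\sqrt n\,\rceil .
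\]
Since $\frac12\log\frac{n+j}{n-j+1}$ lies between $J'((j-1)/n)$ and $J'(j/n)$,
\begin{equation}\label{rho}
\rho_{k+1}\le e^{-nJ(k/n)},\qquad\rho_k\ge e^{-nJ((k+1)/n)}\qquad(0\le k<n).
\end{equation}
The orthonormal polynomials $\psi_j$ for counting measure on $\{0,\dots,n\}$ satisfy (Szeg\H o (1975), \S2.8)
\[
\psi_j(0)^2=\frac{(2j+1)\,n!^2}{(n-j)!\,(n+j+1)!}=\rho_j^2-\rho_{j+1}^2 .
\]
The minimum of $\sum_{s=0}^nh(s)^2$ over $\mathcal H_k$ is $1/\sum_{j\le k}\psi_j(0)^2$, so that
\begin{equation}\label{l2}
\min_{h\in\mathcal H_k}\sum_{s=1}^nh(s)^2=\frac{\rho_{k+1}^2}{1-\rho_{k+1}^2}\qquad(0\le k<n).
\end{equation}
Together with $\epsilon_k\le1$, this gives $\epsilon_k\le\sqrt2\,\rho_{k+1}$. At degree $\ell$ the minimum (\ref{l2}) is at most $1$, since $\rho_{\ell+1}^2\le e^{-1}$. Multiply the polynomial attaining it by the one attaining $\epsilon_k$, and apply (\ref{l2}) at degree $k+\ell$. This gives $\epsilon_k\ge\rho_{k+\ell+1}$ for $k+\ell<n$. As $\ell=o(\kappa)$, (\ref{rho}) yields
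\begin{equation}\label{eps}
\epsilon_{\lfloor\kappa\rfloor}\ge\exp\{-(1+o(1))\,nJ(\kappa/n)\}.
\end{equation}

For the lower bounds, let $k=\lfloor\kappa\rfloor$. By duality for best uniform approximation, there is a signed measure $\sigma$ on $\{1,\dots,n\}$, of total variation $1$ and total mass $\epsilon_k$, which annihilates $\binom si$ for $1\le i\le k$. If $p$ satisfies (\ref{point}), then by (\ref{coef}) each of its terms has some index $i_\nu\in[1,k]$. Hence
\[
\epsilon_k^d=\int(1-p)\,d\sigma^{\otimes d}\le R-1 .
\]
In $R_w^\times$ some factor has order at most $k$, and all factors are at least $1$. So the case $d=1$ gives $R_w^\times-1\ge\epsilon_k$. Both lower bounds now follow from (\ref{eps}).

For the upper bound, let $h_j$ attain $\epsilon_{j\ell}$. Thus $h_0=1$, and $h_j$ vanishes on $\{1,\dots,n\}$ once $j\ell\ge n$. For $0\le j<n/\ell$ put $\Delta_j=h_j-h_{j+1}$ and $A_j=nJ(j\ell/n)\ge j^2/2$. Then $\Delta_j(0)=0$, while on $\{1,\dots,n\}$ we have $\sum_j\Delta_j=1$ and $|\Delta_j|\le3e^{-A_j}$. Define
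\[
p(\bs)=\sum_{\ell(|\mathbf j|+d)\le w}\ \prod_\nu\Delta_{j_\nu}(s_\nu).
\]
This has degree at most $w$ and vanishes where $f=0$. Put $A=nJ((\kappa-\ell)/n)$, so that $A\sim nJ(\kappa/n)\to\infty$. By convexity, every omitted index $\mathbf j$ has $\sum_\nu A_{j_\nu}\ge dA$. Therefore, where $f=1$,
\[
|1-p|\le3^de^{-(1-1/A)dA}\Bigl(\sum_je^{-A_j/A}\Bigr)^d
\le\bigl\{3e^{1-A}\bigl(1+\sqrt{\pi A/2}\,\bigr)\bigr\}^d=:\delta .
\]
So eventually $R_w\le(1+\delta)/(1-\delta)$, and $\log\delta\sim-dA$.
\end{proof}

For two sets, then, the optimal error exponent is at least twice that of any product. For a single union, the order $w^2/n$ of the exponent is known: see Kahn, Linial and Samorodnitsky (1996) and Sherstov (2009), up to logarithmic factors, and de Wolf (2008). Products of dual measures are a standard tool, used for example by Sherstov (2012). The truncated product of telescoping sums is a device of Smolyak (1963).

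\section{The Extremal Polynomials}

We now prove parts (a)--(c) of Theorem \ref{M}. Put $N=w-U$ and $B=\beta(\kappa)^U$. If $N=0$, the extremal polynomial is $r=1$ and the assertions are immediate, so let $N\ge1$.

Polynomials of the form $t^Ur(t)$ are Lorentz's \emph{incomplete polynomials}. The polynomials used for (a) go back to Markov and Schur. The upper bound in (b) is the usual growth estimate for incomplete polynomials; see Kemperman and Lorentz (1979) and Saff and Totik (1997). Placing zeros according to an equilibrium measure is also standard. Our purpose requires the loss in doing so to be bounded uniformly in $U$ and $w$, so we give full proofs.

\subsection{Proof of (a)}

Suppose that $r$ is admissible and that $q=t^Ur$ takes the values $1,0,1,\dots$ at $N+1$ increasing points of $(0,1]$. The Lagrange basis polynomials for these points have signs $+,-,+,\dots$ at $0$. Hence $r$ is extremal.

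For $U=1$ take $q=\sin^2w\chi$, where $t=\sin^2\chi$. For $U=2$ take
\[
q=\cos^2w\chi,\qquad 1-t=\frac{\cos^2\chi}{\cos^2(\pi/2w)},\qquad \frac\pi{2w}\le\chi\le\frac\pi2 .
\]
Each $q$ is a polynomial of degree $w$ in $t$, and alternates as required at $\chi=j\pi/2w$, $U\le j\le w$. As $t\to0$, we have $q\sim w^2t$ in the first case and $q\sim\frac14w^2\cot^2(\pi/2w)\,t^2$ in the second. \qed

\subsection{Proof of (b)}

Put $a=1/\kappa$ and $\alpha=a^2$. The function $\zeta=\sqrt{(\alpha-z)/(1-z)}$ maps the sphere slit along $[\alpha,1]$ onto $\re\zeta>0$, sending $0$ to $a$ and $\infty$ to $1$. Its inverse is $z=(a^2-\zeta^2)/(1-\zeta^2)$. Define
\[
\Phi(z)=\Bigl(\frac{a-\zeta}{a+\zeta}\Bigr)^U\Bigl(\frac{1+\zeta}{1-\zeta}\Bigr)^w,\qquad
G(z)=\frac{\Phi(z)}{z^U}=\frac{(1+\zeta)^{w+U}}{(1-\zeta)^N(a+\zeta)^{2U}} .
\]
Then $|\Phi|=1$ on the slit and $G(0)=B$. Differentiation gives
\begin{equation}\label{logder}
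\frac{\Phi'}{\Phi}=\frac{w\zeta}z,\qquad\frac{G'}G=\frac{w(\zeta-a)}z=-w\,\frac{1-\zeta^2}{a+\zeta}.
\end{equation}
For admissible $r$, the quotient $H=r/G$ is a rational function of $\zeta$ with no pole in the closed right half-plane or at infinity. On the slit $|H|=t^Ur(t)\le1$. By the maximum principle,
\begin{equation}\label{H}
|H|\le1\quad\text{on the slit sphere}.
\end{equation}
In particular $r(0)\le B$, which is the upper bound.

For the lower bound, consider on the upper half-plane the Schwarz--Christoffel map
\[
\phi(z)=i\log\Phi(z)=w\int_\alpha^z\sqrt{\frac{s-\alpha}{1-s}}\ \frac{ds}s .
\]
As $z$ passes through $(-\infty,0)$, $(0,\alpha)$, $(\alpha,1)$ and $(1,\infty)$, its image runs down the line $\re y=-U\pi$, up the negative imaginary axis, along $(0,N\pi)$, and up the ray $N\pi+i(0,\infty)$. In particular $|\Phi|\le1$ on $[0,1]$. The map is conformal onto the polygon so bounded, which contains $\{0\le\re y<N\pi,\ \im y>0\}$.

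Let $\tau$ be its inverse, extended by the reflection $\tau(2N\pi-\bar y)=\overline{\tau(y)}$ to
\[
\Sigma=\{0\le\re y\le2N\pi,\ \im y\ge0\}.
\]
It is continuous on $\Sigma$ and analytic inside. For $\im y>0$ it avoids $(-\infty,1]$ and satisfies $\Phi(\tau(y))=e^{-iy}$. Hence $\log|\tau(y)|=O(\im y)$ at infinity.

The function $G'/G$ is analytic off the slit and vanishes at infinity. By (\ref{logder}), its boundary values from above have imaginary part $-\phi'$, and it has at worst an inverse square-root singularity at the ends. Cauchy's formula therefore gives $G'/G=\pi^{-1}\int_\alpha^1\phi'(s)(z-s)^{-1}ds$. Integrating, and passing to the slit by continuity, we find a constant $c>0$ such that
\begin{equation}\label{pot}
\log|G(t)|=\log c+\frac1{2\pi}\int_0^{2N\pi}\log|\tau(y)-t|\,dy\qquad(0\le t\le1).
\end{equation}
Now put
\[
t_j=\tau((2j-1)\pi),\qquad r_*(t)=c\prod_{j=1}^N(t_j-t).
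\]
We have $t_j=t_{N+1-j}$, and for odd $N$ the middle zero is $1$. So $r_*\ge0$ on $[0,1]$.

Fix $t\in[0,1)$ distinct from the $t_j$. Put $y_0=\phi(t)$ if $t>\alpha$, and $y_0=0$ otherwise. For $\xi>0$ let $\omega(\xi)=\arg(\tau(i\xi)-t)\in(0,\pi)$. We claim the following identity of Abel--Plana type:
\begin{equation}\label{AP}
\log\frac{r_*(t)}{|G(t)|}=\log\cos^2\frac{y_0}2+\frac2\pi\int_0^\infty\frac{\omega(\xi)}{e^\xi+1}\,d\xi .
\end{equation}
To prove it, let $L(y)$ be the principal logarithm of $\tau(y)-t$ on $\Sigma$. On the base of $\Sigma$ it has at most logarithmic singularities. There $\im L$ equals $\pi$ on $(0,y_0)$, equals $-\pi$ on $(2N\pi-y_0,2N\pi)$, and is zero between. For integers $k\ge1$, Cauchy's theorem on $\Sigma$ gives
\[
\int_0^{2N\pi}L(y)e^{iky}dy=i\int_0^\infty\{L(i\xi)-L(2N\pi+i\xi)\}e^{-k\xi}d\xi=-2\int_0^\infty\omega(\xi)e^{-k\xi}d\xi .
\]
Taking real parts,
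\[
\frac1\pi\int_0^{2N\pi}\log|\tau(y)-t|\cos ky\,dy=\frac{2(1-\cos ky_0)}k-\frac2\pi\int_0^\infty\omega(\xi)e^{-k\xi}d\xi .
\]
Multiply by $(-\rho)^k$, sum over $k\ge1$, and let $\rho\uparrow1$. The Poisson kernel $1+2\sum_k(-\rho)^k\cos ky$ concentrates mass $2\pi$ at each odd multiple of $\pi$. So by (\ref{pot}) the left side tends to the left side of (\ref{AP}). The right side tends to that of (\ref{AP}), since $\sum_k(-1)^k(1-\cos ky_0)/k=\log|\cos(y_0/2)|$. This proves the claim.

As $\int_0^\infty(e^\xi+1)^{-1}d\xi=\log2$, the last term of (\ref{AP}) lies between $0$ and $\log4$. At $t=0$ this gives $r_*(0)\ge B$. On all of $[0,1]$ it gives, by continuity, $t^Ur_*(t)\le4|\Phi(t)|\le4$. So $r_*/4$ is admissible, and $M(U,w)\ge B/4$. \qed

\subsection{Proof of (c)}

For extremal $r$ we have $H(0)\ge\frac14$, by (b). Schwarz's lemma on $|z|<\alpha$, with (\ref{H}), gives $|H(t)-H(0)|\le2t/\alpha$. Hence for $0\le t\le\alpha/16$,
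\[
H(t)\ge H(0)(1-8t/\alpha)\ge H(0)e^{-12\kappa^2t}.
\]
By (\ref{logder}), $G'/G\ge-w/a=-U\kappa^2$ on $[0,\alpha)$, so that $G(t)\ge G(0)e^{-U\kappa^2t}$. Multiplying the two inequalities gives (c). \qed

\section{Conclusion}

Measured by their worst-case ratio, products of univariate bounds are optimal when the known moments fill a rectangle, but not when they are limited by total order. For orders small enough that $\theta\to0$, the optimal ratio is asymptotic to $\binom{\bn}{\bu}/M(|\bu|,w)$ in every dimension. For $d$ sets of $n$ events with unit thresholds, Corollary \ref{many} and Theorem \ref{high} give sharp exponential rates below and above the range $w\asymp d\sqrt n$. The exact rate within that range remains open.

\section*{Appendix}

We prove Theorem \ref{M}(d), in the notation of Section 5. By (b), only an upper bound is needed. Let $r$ be admissible, and put $F(y)=\tau(y)^Ur(\tau(y))$. Then $0\le F\le1$ on $[0,N\pi]$, and $|F(y)|\le e^{\im y}$ on $\Sigma$ by (\ref{H}). We first show that
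\begin{equation}\label{mean}
\int_{Y_0}^{Y_1}\bigl(F(y)\cos y-\tfrac14\bigr)\,dy\le9\qquad(0\le Y_0\le Y_1\le N\pi).
\end{equation}
Suppose that $Y_0,Y_1$ are odd multiples of $\pi/2$, and put $k_\rho(y)=\rho e^{iy}/(1-\rho^2e^{2iy})$ for $0<\rho<1$. On the vertical rays above $Y_0$ and $Y_1$ we have $|k_\rho-\rho e^{iy}|\le e^{-3\im y}$. Moving the path of integration to these rays gives
\[
\Bigl|\int_{Y_0}^{Y_1}F(y)\bigl(k_\rho(y)-\rho e^{iy}\bigr)dy\Bigr|\le2\int_0^\infty e^{-2\xi}d\xi=1 .
\]
On the real line, $4\re k_\rho$ is the difference of the Poisson kernels centred at $0$ and at $\pi$. Letting $\rho\uparrow1$, we obtain
\[
\int_{Y_0}^{Y_1}F(y)\cos y\,dy\le1+\frac\pi2\sum_{Y_0<j\pi<Y_1}(-1)^jF(j\pi)\le1+\frac\pi4+\frac{Y_1-Y_0}4 .
\]
General endpoints add at most $2\pi$, which proves (\ref{mean}).

Now parametrize the upper side of the slit by $\zeta=-iax$, $x>0$. There $H=F(y)e^{iy}$, where
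\[
y=2w\arctan ax-2U\arctan x,\qquad
\frac{dy}{dx}=\frac{2\lambda x^2}{(1+x^2)(1+a^2x^2)},\qquad\lambda=U(1-a^2).
\]
Poisson's formula for the half-plane at $\zeta=a$ reads
\[
\frac{r(0)}B=\frac2\pi\int_0^\infty\frac{F(y)\cos y}{1+x^2}\,dx=\int_0^{N\pi}F(y)\cos y\;W(y)\,dy,\qquad W=\frac{a^2+x^{-2}}{\pi\lambda}.
\]
Here $W$ is a decreasing probability density. Subtract $\frac14$ and split the integral at $x=x_0$. The part $x\le x_0$ contributes at most $x_0$. By (\ref{mean}) and the second mean value theorem, the rest contributes at most $9(1+x_0^{-2})/(\pi\lambda)$. Take $x_0=\lambda^{-1/3}$. Since $\lambda\ge UN/w\ge\frac12\min(U,N)$, this gives $r(0)/B\le\frac14+O(\min(U,N)^{-1/3})$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aaronson, S. (2005). Limitations of quantum advice and one-way communication. \emph{Theory of Computing} 1, 1--28.

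Ding, Q. and Seneta, E. (2015). Bivariate binomial moments and Bonferroni-type inequalities. arXiv:1511.06640.

Galambos, J. and Simonelli, I. (1996). \emph{Bonferroni-type Inequalities with Applications}. Springer.

Kahn, J., Linial, N. and Samorodnitsky, A. (1996). Inclusion-exclusion: exact and approximate. \emph{Combinatorica} 16, 465--477.

Kemperman, J.H.B. and Lorentz, G.G. (1979). Bounds for polynomials with applications. \emph{Indag. Math.} 41, 13--26.

Klauck, H., \v Spalek, R. and de Wolf, R. (2007). Quantum and classical strong direct product theorems and optimal time-space tradeoffs. \emph{SIAM J. Comput.} 36, 1472--1493.

Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. \emph{Combinatorica} 10, 349--365.

M\'adi-Nagy, G. and Pr\'ekopa, A. (2015). Bivariate Bonferroni-type inequalities based on multivariate Lagrange interpolation. \emph{Studia Sci. Math. Hungar.} 52, no.~1.

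Meyer, R.M. (1969). Note on a `multivariate' form of Bonferroni's inequalities. \emph{Ann. Math. Statist.} 40, 692--693.

Saff, E.B. and Totik, V. (1997). \emph{Logarithmic Potentials with External Fields}. Springer.

Sherstov, A.A. (2009). Approximate inclusion-exclusion for arbitrary symmetric functions. \emph{Comput. Complexity} 18, 219--247.

Sherstov, A.A. (2012). Strong direct product theorems for quantum communication and query complexity. \emph{SIAM J. Comput.} 41, 1122--1165.

Smolyak, S.A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math. Dokl.} 4, 240--243.

Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.

de Wolf, R. (2008). A note on quantum algorithms and the minimal degree of $\epsilon$-error polynomials for symmetric functions. \emph{Quantum Inf. Comput.} 8, 943--950.

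\endgroup
\end{document}
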